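# Finding a Walrasian equilibrium with nearly one public report per firm when firms outnumber goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits a Center and $n$ firms with private costs must exchange to find prices of $d$ goods that solve the dual resource allocation problem with accuracy $\varepsilon$. Outputs and prices lie in the unit cube, messages are public, mechanisms are randomized, and local computation is free. With $L=\log_2(4nd/\varepsilon)$, we prove that: 1) $O(ndL)$ bits suffice when $n$ exceeds a fixed polynomial in $d$ and $L$; 2) $O((n+d)dL\log^2(ndL))$ bits suffice for every $n$; 3) $\Omega(ndL)$ bits are necessary when $n\ge2$ and $\varepsilon$ is below an absolute constant. For $n\ge d$, the entire search thus costs as much as one accurate production report from each firm, up to logarithmic factors. The earlier bounds known to us for this class are of order $nd^2$ times logarithmic factors. Neither smoothness nor strong convexity is assumed.

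**Keywords:** Walrasian equilibrium, resource allocation, communication complexity, cutting-plane method, distributed convex optimization

**Mathematics Subject Classification:** 90C25, 68Q11, 91B32

## Introduction

We consider the resource allocation problem in the form studied by Vorontsova, Gasnikov, Ivanova and Nurminsky [1]. A Center needs a given volume of production and does not know the firms' costs. It posts prices, collects the supply of every firm, and corrects the prices. For one good, [1] does this by bisection. For $d$ goods one uses ellipsoid or cutting-plane methods [3, 4]. The best of these take about $d\log(1/\varepsilon)$ rounds, so each firm transmits about $d^2\log(1/\varepsilon)$ numbers. Gradient mechanisms [1, 2] have simpler steps, but their guarantees are polynomial in $1/\varepsilon$.

Verifying an equilibrium is much cheaper, since each firm only has to state its bundle once. The classical theory of informational efficiency of prices [5, 6] concerns this verification cost. We show that, with at least as many firms as goods, an equilibrium can also be found at almost that cost.

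The exposition proceeds as follows.

Section 1 states the problem and proves the inequality on which both of our mechanisms rest. Each firm keeps a production plan, and the Center samples firms according to how far their current supply deviates from it. If the total deviation is small, the sample estimates excess supply well. If it is large, the deviation of a typical sampled firm is by itself a nearly valid cutting plane. This alternative is why no condition number appears in the bounds.

Section 2 treats a large number of firms, $n\ge(c_1dL)^{10}$ with an absolute constant $c_1$. A center-of-gravity mechanism then uses $O(dL)$ rounds and $O(ndL)$ bits (Theorem 1).

Section 3 restates the problem as centralized distributed optimization and compares our bounds with earlier ones. The closest general result we know, due to Ghadiri et al. [8], gives about $nd^2$ bits, up to logarithmic and precision factors.

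Section 4 removes the restriction on $n$. Only one firm reports a vector in each round. The mechanism uses $O(dL\log L)$ rounds and $O((n+d)dL\log^2(ndL))$ bits (Theorem 2).

Section 5 proves the lower bound $\Omega(ndL)$ for arbitrary randomized protocols, for $n\ge2$ and small enough $\varepsilon$ (Theorem 3). Theorem 1 is therefore optimal up to a constant. Theorem 2 is optimal up to the factor $\log^2(ndL)$ whenever $n\ge d$.

The model has limitations. 1) A public message is counted once, as a posted price would be. We do not obtain these bounds when it must be copied to every firm separately. 2) Firms follow the rules. 3) Only communication is counted. Means and covariances of publicly known distributions are computed exactly, and we do not analyze the arithmetic cost. Finally, for $n$ much smaller than $d$ we do not know whether the term $d^2L$ is necessary.

## 1. The resource allocation problem with public messages

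Firm $k$ has a nonempty compact production set $X_k\subset[0,1]^d$ and a continuous cost $f_k$ on it. Both are private. The demand $C\in[0,n]^d$ is public. The allocation problem is
$$
\sum_{k=1}^n f_k(x_k)\to\min,\qquad \sum_{k=1}^n x_k\ge C,\quad x_k\in X_k. \tag{1}
$$
Let $\pi_k(p)=\max_{x\in X_k}\{\langle p,x\rangle-f_k(x)\}$ be the profit of firm $k$, and let $x_k(p)$ be a maximizer. Prices lie in $Q=[0,1]^d$, and the dual problem is
$$
\varphi(p)=\sum_{k=1}^n\pi_k(p)-\langle p,C\rangle\to\min_{p\in Q}. \tag{2}
$$
Write $p^*$ for a minimizer and $\varphi^*$ for the minimum. Each $\pi_k$ is convex with subgradient $x_k(p)$. Hence the excess supply $g(p)=\sum_kx_k(p)-C$ is a subgradient of $\varphi$, and $\|g(p)\|_\infty\le n$.

Communication takes place in the standard blackboard model. The participants write bits on a common board and may toss coins. The contents of the board determine who writes next, and every function of these contents is *public*. A protocol *solves* (2) with accuracy $\varepsilon\in(0,1)$ if, on every instance, it ends with a public $\hat p\in Q$ such that
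$$
\varphi(\hat p)-\varphi^*\le\varepsilon
$$
with probability at least $2/3$. Its cost is the largest number of bits it can write.

Throughout, $L=\log_2(4nd/\varepsilon)$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Reporting one bundle with error $\varepsilon/(nd)$ per coordinate takes about $dL$ bits.

### 1.1. Slater's condition and recovery of outputs

In this subsection the $X_k$ and $f_k$ are convex. Under Slater's condition, (1) has a Lagrange multiplier, which can be bounded as in [1]. Suppose such a bound is known, and choose the unit of money so that a multiplier lies in $[0,1/2]^d$. Let $f^*$ be the value of (1).

**Lemma 1.** *Put $\nu=\varepsilon/(nd)$ and replace each cost by $f_k(x)+\nu\|x\|_2^2/2$. Let $\hat p$ have error at most $\varepsilon'=\varepsilon^3/(8n^2d^2)$ in the resulting dual problem, and let $x_k^\circ$ be the firms' responses to $\hat p$. Then*
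$$
\sum_kf_k(x_k^\circ)\le f^*+\varepsilon,\qquad \Big\|\Big(C-\sum_kx_k^\circ\Big)_+\Big\|_1\le2\varepsilon .
$$

**Proof.** The modified dual $\varphi_\nu$ has an $(n/\nu)$-Lipschitz gradient [17]. Let $\Gamma=\max_{q\in Q}\langle\nabla\varphi_\nu(\hat p),\hat p-q\rangle$. Moving a fraction $t$ of the way to the maximizing $q$ gives $\varepsilon'\ge t\Gamma-t^2nd/(2\nu)$. Taking $t=\varepsilon\nu/(2nd)$ yields $\Gamma\le\varepsilon/2$.

Let $s$ be the shortage $\|(C-\sum_kx_k^\circ)_+\|_1$. By the definitions, $\Gamma$ equals the modified total cost plus $s+\varphi_\nu(\hat p)$. Since $\varphi\le\varphi_\nu+\varepsilon/2$, weak duality gives
$$
\sum_kf_k(x_k^\circ)+s\le\varepsilon-\varphi(\hat p)\le f^*+\varepsilon.
$$
The multiplier gives $\sum_kf_k(x_k^\circ)\ge f^*-s/2$. Both claims follow. ∎

Replacing $\varepsilon$ by $\varepsilon'$ at most triples $L$, and each firm computes its own output. It therefore remains to solve (2).

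### 1.2. Plans and deviations

Let $\lambda$ be a probability distribution on finitely many price vectors $y\in Q$. The *plan* of firm $k$ is $\bar x_k=\mathbb E_\lambda x_k(y)$. Its *deviation* at prices $p$ is $r_k(p)=x_k(p)-\bar x_k$. Put
$$
b(p)=\mathbb E_\lambda\langle g(y),p-y\rangle .
$$
This affine function plays the role of an accuracy certificate in the sense of [15].

**Lemma 2.** *For all $z,p\in Q$,*
$$
\sum_k\langle r_k(p),z-p\rangle_+\le\varphi(z)-\varphi^*-b(z),\qquad \varphi(\mathbb E_\lambda y)\le\varphi(z)-b(z).
$$

**Proof.** The function
$$
D_k(p)=\pi_k(p)-\mathbb E_\lambda\big[\pi_k(y)+\langle x_k(y),p-y\rangle\big]
$$
is convex and nonnegative, with subgradient $r_k(p)$ at $p$. Hence $\langle r_k(p),z-p\rangle_+\le D_k(z)$. Moreover,
$$
0\le\sum_kD_k(z)=\varphi(z)-\mathbb E_\lambda\varphi(y)-b(z).
$$
Now use $\mathbb E_\lambda\varphi(y)\ge\varphi(\mathbb E_\lambda y)\ge\varphi^*$. ∎

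Both mechanisms maintain a public *state*. It consists of a compact convex set $P\subset Q$, a distribution $\lambda$, a number $\Delta>0$, and approximations $\hat x_k$ to the plans. We write
$$
\hat g=\sum_k\hat x_k-C,\qquad w_P(v)=\max_{p,q\in P}\langle v,p-q\rangle .
$$
The state is *correct at $z$* if $z\in P$ and $b(z)\ge-\Delta$.

Both use the same stopping rule, with a parameter $0<\beta\le\varepsilon/(2nd)$. They stop as soon as $\Delta\le\varepsilon/2$ or $\operatorname{vol}P<\beta^d/2$, and output $\hat p=\mathbb E_\lambda y$. Let $Q_\beta=p^*+\beta(Q-p^*)$. On this cube $\varphi\le\varphi^*+\beta nd$.

**Lemma 3.** *Suppose that, for every fixed $z\in Q_\beta$, the final state is correct at $z$ with probability at least $5/6$. Then the mechanism solves (2) with accuracy $\varepsilon$.*

**Proof.** By Markov's inequality, with probability at least $2/3$ the final state is correct on more than half of $Q_\beta$. Then $\operatorname{vol}P>\beta^d/2$, so the mechanism stopped with $\Delta\le\varepsilon/2$. At any correct point $z\in Q_\beta$, Lemma 2 gives $\varphi(\hat p)\le\varphi(z)+\Delta\le\varphi^*+\varepsilon$. ∎

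### 1.3. Auxiliary facts

**Proposition 1** (volumetric covering bound). *Fix a public seminorm on a space of dimension $j$. A vector publicly known to lie in a given ball of radius $A$ can be published with error at most $a$ using $\lceil j\log_2(1+2A/a)\rceil$ bits.*

**Proposition 2** [16, Section 5]. *Linear images of log-concave distributions are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|\ge t)\le e^{1-t}$.*

For such a $Y$ and an absolute constant $c_0$, it follows that
$$
\Pr(Y>\tfrac1{10})\ge\tfrac14,\qquad \mathbb EY_+\ge\tfrac1{40},\qquad \mathbb Ee^{aY}\le e^{c_0a^2}\quad(|a|\le\tfrac12). \tag{3}
$$

Let $\mu$ have density proportional to $e^{-V}$ on a convex body $P$, where $V$ is convex and continuous. Write $\sigma(v)$ for the standard deviation of $\langle v,\cdot\rangle$ under $\mu$. Write $\|h\|=\max\{\langle v,h\rangle:\sigma(v)\le1\}$ for the dual norm. We need the following form of the usual decay estimate for log-concave densities.

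**Lemma 4.** *If $p$ is the mean of $\mu$ and $z\in P$, then $\|z-p\|\le2d+5+V(z)-\min_PV$.*

**Proof.** Put $\rho=\|z-p\|$ and $E=V(z)-\min_PV$. Choose $v$ with $\sigma(v)=1$ and $\langle v,z-p\rangle=\rho$. By Chebyshev's inequality, the set $S=\{y\in P:\langle v,y-p\rangle\ge-2\}$ has measure at least $3/4$.

Convexity gives $V((z+y)/2)\le V(y)+E/2$. Hence the set $(z+S)/2$ has measure at least $\frac34\,2^{-d}e^{-E/2}$. On this set $\langle v,\cdot-p\rangle\ge\rho/2-1$, so its measure is at most $e^{2-\rho/2}$. Comparing the two bounds proves the claim. ∎

## 2. The resource allocation problem with a large number of firms

Assume that $n\ge(c_1dL)^{10}$, where $c_1$ is a sufficiently large absolute constant. Put
$$
M=\lfloor n^{1/10}\rfloor,\qquad R=7d,\qquad \beta=\frac{\varepsilon}{2M^2nd},\qquad \delta=\frac{\Delta}{M^2},\qquad \tau=\frac{\Delta}{M^8}.
$$
The last two quantities change with $\Delta$. In this section $\lambda$ is concentrated at one point, and we maintain
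$$
w_P(\bar x_k-\hat x_k)\le\delta/n\quad\text{for all }k. \tag{4}
$$

### 2.1. Strategy of the Center and the firms. The center-of-gravity method

Initially $P=Q$, $\Delta=nd$, and $\lambda$ is concentrated at $0$. Each firm publishes $x_k(0)$ with accuracy (4), which takes $O(d\log n)$ bits. This state is correct on all of $Q$.

In each round, $p$ is the centroid of $P$, the norm $\sigma$ refers to the uniform distribution on $P$, and $r_k=r_k(p)$. To *cut by $u$* means to replace $P$ by
$$
\{q\in P:\langle u,q-p\rangle\le\sigma(u)/10\}.
$$
By (3), a cut by a nonzero vector removes at least a quarter of the volume.

**Algorithm 1 (one round).**

1. Each firm writes one bit. Independently of the others, firm $k$ volunteers with probability $q_k=\min\{1,\sigma(r_k)/\tau\}$.
2. If there are more than $M^9$ volunteers, the Center names one of them, $i$, uniformly at random. That firm publishes $u$ with $\sigma(u-r_i/\sigma(r_i))\le1/(40R)$. Cut by $u$ and end the round.
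3. Otherwise each volunteer publishes $r_k/q_k$ with $\sigma$-error at most $\delta/(RM^9)$. Let $u$ be $\hat g$ plus the sum of these reports.
4. If $\sigma(u)\ge40\delta$, cut by $u$. Otherwise *replan*: concentrate $\lambda$ at $p$, divide $\Delta$ by $M$, and let each firm publish its new plan $x_k(p)$ with accuracy (4).

### 2.2. Estimate of the communication cost

**Lemma 5.** *If the state is correct at $z\in Q_\beta$ before a round, then it is correct at $z$ afterwards with probability at least $1-42/M$.*

**Proof.** Since $\Delta>\varepsilon/2$, we have $\varphi(z)\le\varphi^*+\delta$. Put $y_k=\langle r_k,z-p\rangle$. Lemmas 2 and 4 give
$$
\sum_k(y_k)_+\le2\Delta,\qquad \|z-p\|\le R.
$$

Call firm $k$ misleading if $y_k>\sigma(r_k)/20$. The expected number of misleading volunteers is at most $20\sum_k(y_k)_+/\tau\le40M^8$. So the probability that step 2 is executed and selects a misleading firm is at most $40/M$. If it selects any other firm, then
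$$
\langle u,z-p\rangle\le\tfrac1{20}+\tfrac1{40}\le\sigma(u)/10,
$$
and $z$ survives the cut.

Now consider step 3. If $\sum_kq_k>2M^9$, Chebyshev's inequality shows that this step is reached with probability at most $2/M$. Otherwise, consider the sampling error
$$
\sum_{k\text{ volunteers}}y_k/q_k-\sum_ky_k .
$$
It has mean zero. Firms with $q_k=1$ add no variance, and the others have $|y_k|\le R\tau q_k$. The variance is therefore at most $R^2\tau^2\sum_kq_k\le2R^2\delta^2/M^3$. So the error exceeds $\delta$ in absolute value with probability at most $2/M$.

Rounding of the plans and rounding of the reports each add an error of at most $\delta$. Outside the exceptional events, step 3 thus gives
$$
|\langle u-g(p),z-p\rangle|\le3\delta .
$$
Convexity gives $\langle g(p),z-p\rangle\le\varphi(z)-\varphi(p)\le\delta$. If step 4 cuts, then $\langle u,z-p\rangle\le4\delta\le\sigma(u)/10$, so $z$ survives. If it replans, the new certificate satisfies
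$$
b(z)=\langle g(p),z-p\rangle\ge-(40R+3)\delta\ge-\Delta/M .
$$
In both cases the new state is correct at $z$. ∎

The stopping rule allows $O(dL)$ cuts and $O(L/\log n)$ replannings. For large $c_1$, the total failure probability at a fixed $z$ is therefore $O(dL/M)\le1/6$, and Lemma 3 applies.

We count bits with Proposition 1. A volunteer's report takes $O(dL)$ bits, so a round without replanning costs $n+O(M^9dL)=O(n)$ bits.

In a replanning, the required accuracy is $\Delta/(M^3n)$, with $\Delta$ taken before the update. Each volunteer again spends $O(dL)$ bits. Any other firm has $\sigma(r_k)<\tau$, so
$$
w_P(x_k(p)-\hat x_k)\le2R\tau+\delta/n\le\Delta,
$$
and it spends $O(d\log n)$ bits. A replanning thus costs $O(nd\log n)$ bits. Adding up the costs gives our first result.

**Theorem 1.** *There is an absolute constant $c_1$ such that, for $n\ge(c_1dL)^{10}$, Algorithm 1 solves (2) with accuracy $\varepsilon$ in $O(dL)$ rounds, writing $O(ndL)$ bits on the board.*

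## 3. Centralized distributed optimization

Our mechanisms use only two facts about the firms: $\pi_k$ is convex on $Q$, and $x_k(p)\in[0,1]^d$ is a subgradient of it. Suppose instead that $n$ processors hold arbitrary convex functions $F_k$ on $Q$, with subgradients in $[-1/2,1/2]^d$. Put $\pi_k(p)=F_k(p)+\langle\mathbf 1,p\rangle/2$ and $C=(n/2)\mathbf 1$. Then $\varphi=\sum_kF_k$, so Theorems 1 and 2 apply to the minimization of any such sum.

Tsitsiklis and Luo [7] introduced this communication problem for two processors. For general convex functions, their lower bound is linear in $d$ and their upper bound is quadratic, up to logarithms. Ghadiri et al. [8], building on [9], consider the blackboard model with $F_k$ depending on $d_k$ coordinates. They use about $\sum_kd_k^2$ bits, up to logarithmic and precision factors. When every function depends on all coordinates this is $nd^2$, and Theorem 2 reduces it by a factor of about $\min\{n,d\}$.

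Smaller bounds were known for special classes. Vempala, Wang and Woodruff [10] give blackboard protocols for linear systems, regression and linear programs, using Clarkson's sampling method [14] for the last. Alistarh and Korhonen [11] obtain about $nd$ bits, up to logarithms, for smooth strongly convex problems with bounded condition number. They also prove a lower bound of that order for point-to-point messages.

Several of our ingredients are borrowed. Subtracting a reference gradient is the variance reduction device of [12], used for compression in [19]. Sampling participants by the size of their updates appears in [13]. The next section uses the method of exponential weights on a convex body. What we add is the use of Lemma 2 to make progress when the variance is large.

## 4. The resource allocation problem with an arbitrary number of firms

Algorithm 1 needs many reports per round because a single wrong cut loses the solution. We now replace cuts by penalties, so that errors average out over a block of rounds.

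Put
$$
K=10^3,\qquad \kappa=10^{-4},\qquad R=30d,\qquad \theta=\frac{\kappa}{KR},\qquad \beta=\frac{\kappa\varepsilon}{2nd}.
$$
Let $B=2\lceil\log_2(1/\beta)\rceil+3=O(L)$ and $\zeta=1/(6B)$. For a sufficiently small absolute constant $c_2>0$, set
$$
\eta=\frac{c_2}{\ln(1/\zeta)},\qquad T=\Big\lceil\frac{1200Kd}{\eta}\Big\rceil,\qquad m=\frac{\eta T}{100K}.
$$
Then $T=O(d\log L)$, $12d\le m\le13d$, and
$$
\eta\le10^{-3},\qquad 4c_0\eta^2T\le\frac m8,\qquad \frac{\eta R}{\kappa}\ln\frac1\zeta\le\frac m4. \tag{5}
$$

### 4.1. Strategy of the Center and the firms. The method of exponential weights

The state always satisfies
$$
w_P(\bar x_k-\hat x_k)\le\kappa\Delta/n\quad\text{for all }k,\qquad w_P(\hat g)\le2\Delta . \tag{6}
$$
Initially $P=Q$, $\Delta=nd/\kappa$, all $\hat x_k=0$, and $\lambda$ is concentrated at $0$. This state satisfies (6) and is correct on all of $Q$. The stopping rule is checked after each block.

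**Algorithm 2 (one block).** Put $V_0=0$. For $t=1,\dots,T$, do the following.

1. Let $\mu_t$ have density proportional to $e^{-V_{t-1}}$ on $P$. The prices $p_t$ are its mean, and $\sigma_t$, $\|\cdot\|_t$ are its norms. Firm $k$ computes $r_{kt}=r_k(p_t)$.
2. Firm $k$ writes a number $s_k$. It is $0$ if $\sigma_t(r_{kt})<\theta\Delta/n$. Otherwise it is the least number $2^j$, $j\in\mathbb Z$, that is at least $\sigma_t(r_{kt})$. Put $Z=\sum_ks_k$.
3. The Center names a firm $i$ with probability $s_i/Z$. That firm publishes $u_t$ with $\sigma_t(u_t-r_{it}/s_i)\le\theta$. If $Z=0$, nobody is named and $u_t=0$.
4. Put $V_t=V_{t-1}+\eta\ell_t$, where
$$
\ell_t(p)=\begin{cases}\langle u_t,p-p_t\rangle_+-2/K,& Z>K\Delta\quad(\text{a cutting round}),\\[2pt] \langle\hat g+Zu_t,\,p-p_t\rangle/(K\Delta),& Z\le K\Delta\quad(\text{a gradient round}).\end{cases}
$$
5. If $\min_PV_t<-m$, interrupt the block.

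Let $V$ be the last function constructed, and put
$$
P^\circ=\{p\in P:\ V(p)\le m/2,\ \ \|p-p_t\|_t\le R\text{ for all executed rounds }t\}.
$$
All the $V_t$ are convex. Hence the $\mu_t$ are log-concave and $P^\circ$ is convex.

If the block was interrupted, or had at least $T/2$ cutting rounds, it is a *localizing block*. In that case we only replace $P$ by $P^\circ$, which preserves (6).

Otherwise it is a *replanning block*. Write $\operatorname{avg}$ for the average over its gradient rounds, and put $\bar p=\operatorname{avg}p_t$. The new $\lambda'$ is uniform over these rounds, and $\Delta'=\Delta/2$. Firm $k$ forms the affine function
$$
h_k(p)=\operatorname{avg}\langle r_{kt},p-p_t\rangle+\langle\bar x_k-\hat x_k,p-\bar p\rangle .
$$
It publishes an affine $\hat h_k$ with $|h_k-\hat h_k|\le\kappa\Delta/(4n)$ on $P^\circ$. Finally, put
$$
\hat x_k'=\hat x_k+\nabla\hat h_k,\qquad \hat b(p)=\langle\hat g,p-\bar p\rangle+\sum_k\hat h_k(p),\qquad P'=\{p\in P^\circ:|\hat b(p)|\le\Delta'\}.
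$$

Let us check (6) for the new state. The new plan is $\bar x_k'=\hat x_k+\nabla h_k$, so $w_{P'}(\bar x_k'-\hat x_k')\le\kappa\Delta'/n$. The slope of $\hat b$ is $\hat g'$, so $w_{P'}(\hat g')\le2\Delta'$.

The new certificate is $b'(p)=\langle\hat g,p-\bar p\rangle+\sum_kh_k(p)$. Therefore
$$
|b'-\hat b|\le\kappa\Delta/4\quad\text{on }P^\circ. \tag{7}
$$

### 4.2. Estimate of the communication cost

**Lemma 6.** *In a localizing block, $\operatorname{vol}P^\circ\le2^{-d}\operatorname{vol}P$.*

**Proof.** Put $W_t=\int_Pe^{-V_t}/\operatorname{vol}P$, so that $W_t/W_{t-1}=\mathbb E_{\mu_t}e^{-\eta\ell_t}$.

In a gradient round, $\ell_t$ is affine with mean zero. By (6), its standard deviation is at most $2$. By (3), the ratio is at most $e^{4c_0\eta^2}$.

In a cutting round, $Y=\langle u_t,\cdot-p_t\rangle$ has mean zero and standard deviation between $1/3$ and $2$. Thus $\mathbb EY_+\ge1/120$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we bound the ratio by
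$$
\exp\big(2\eta/K-\eta/120+2\eta^2\big)\le e^{-\eta/240}.
$$

Let $W$ be the final value. By (5), $W\le e^{m/8}$ in every case. If there were at least $T/2$ cutting rounds, then $W\le e^{m/8-\eta T/480}\le e^{-2m}$, and
$$
\operatorname{vol}P^\circ/\operatorname{vol}P\le e^{m/2}W\le2^{-d}.
$$

If the block was interrupted, choose $q\in P$ with $V(q)<-m$. Then $V\le-m/4$ on $(q+P^\circ)/2$, so
$$
2^{-d}e^{m/4}\operatorname{vol}P^\circ\le e^{m/8}\operatorname{vol}P .
$$
The claim follows because $m\ge12d$. ∎

**Lemma 7.** *If the state is correct at $z\in Q_\beta$ before a block, then it is correct at $z$ afterwards with probability at least $1-\zeta$.*

**Proof.** Since $\Delta>\varepsilon/2$, we have $\varphi(z)\le\varphi^*+\kappa\Delta$. Call round $t$ *regular* if $\|z-p_t\|_t\le R$. This property is determined before the round. Let $\mathbb E_t$ denote expectation conditional on the earlier rounds.

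*One regular round.* Put $y_k=\langle r_{kt},z-p_t\rangle$. Lemma 2 gives $\sum_k(y_k)_+\le(1+\kappa)\Delta$. In a cutting round, set
$$
Y_t=(y_i)_+/s_i,\qquad e_t=0.
$$
In a gradient round, set
$$
Y_t=\frac{Zy_i}{K\Delta s_i},\qquad e_t=\frac{\kappa\Delta-\langle g(p_t),z-p_t\rangle}{K\Delta},
$$
with $Y_t=0$ if $Z=0$. Convexity of $\varphi$ gives $e_t\ge0$, and regularity gives $|Y_t|\le R$. We claim that
$$
\ell_t(z)\le Y_t-\mathbb E_tY_t-e_t+\frac{4\kappa}K,\qquad \mathbb E_t|Y_t|\le e_t+\frac5K. \tag{8}
$$

In both kinds of round, rounding $u_t$ changes $\ell_t(z)$ by at most $\theta R=\kappa/K$. Also $\mathbb E_t(Y_t)_+\le(1+\kappa)/K$. For a cutting round, these two facts already give (8).

For a gradient round, use the identity
$$
g(p_t)=\hat g+\sum_k(\bar x_k-\hat x_k)+\sum_kr_{kt},
$$
and pair it with $z-p_t$. By (6), the middle sum contributes at most $\kappa\Delta$ in absolute value. The deviations of the firms with $s_k=0$ contribute at most $\theta R\Delta\le\kappa\Delta$. Therefore
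$$
\Big|\frac{\langle\hat g,z-p_t\rangle}{K\Delta}+\mathbb E_tY_t+e_t\Big|\le\frac{3\kappa}K .
$$
This gives the first inequality in (8). Since $|\langle\hat g,z-p_t\rangle|\le2\Delta$, it also gives $-\mathbb E_tY_t\le e_t+(2+3\kappa)/K$. The second inequality follows from $|Y_t|=2(Y_t)_+-Y_t$.

*The whole block.* Set $Y_t=0$ in rounds that are irregular or not executed, and let $\alpha=\kappa/R$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\mathbb E_t\exp\big(\alpha(Y_t-\mathbb E_tY_t-\kappa\,\mathbb E_t|Y_t|)\big)\le1 .
$$
Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-\zeta$, for all $t$,
$$
\sum_{j\le t}(Y_j-\mathbb E_jY_j)\le\kappa\sum_{j\le t}\mathbb E_j|Y_j|+\frac R\kappa\ln\frac1\zeta .
$$
Assume this event. If rounds $1,\dots,t$ are regular, then (8) and (5) give
$$
V_t(z)\le-(1-\kappa)\eta\sum_{j\le t}e_j+\frac{9\kappa\eta T}{K}+\frac m4\le\frac m2-\frac\eta2\sum_{j\le t}e_j . \tag{9}
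$$

The first round is regular by Lemma 4. If (9) holds and the block continues, then $\min_PV_t\ge-m$. Lemma 4 then gives
$$
\|z-p_{t+1}\|_{t+1}\le2d+5+3m/2\le R.
$$
By induction all executed rounds are regular, and $z\in P^\circ$. This settles the case of a localizing block.

*Replanning.* Here $V_T(z)\ge-m$, so (9) gives $\sum_te_t\le3m/\eta=0.03\,T/K$. There are more than $T/2$ gradient rounds. Hence
$$
b'(z)=\kappa\Delta-K\Delta\operatorname{avg}e_t\in[-0.06\Delta,\ \kappa\Delta].
$$
In particular $b'(z)\ge-\Delta'$. By (7), also $|\hat b(z)|\le\Delta'$, so $z\in P'$. ∎

Every block either halves $\Delta$ or divides the volume by at least $2^d$. The stopping rule therefore allows at most $B$ blocks. The failure probability at a fixed $z\in Q_\beta$ is at most $B\zeta=1/6$, and Lemma 3 applies.

It remains to count bits. A nonzero $s_k$ is a power of two between $\theta\varepsilon/(2n)$ and $2d$, so it takes $O(\log L)$ bits. Naming a firm takes $\lceil\log_2n\rceil$ bits. By Proposition 1, $u_t$ takes $O(d\log 2d)$ bits.

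In a gradient round $\sigma_t(r_{kt})\le K\Delta$ for every $k$. By the definition of $P^\circ$ and by (6), $|h_k|\le2KR\Delta$ on $P^\circ$. Apply Proposition 1 to affine functions with the supremum seminorm on $P^\circ$. It shows that $\hat h_k$ takes $O(d\log 2nd)$ bits.

There are at most $BT=O(dL\log L)$ rounds and $O(L)$ replannings. We have proved the following.

**Theorem 2.** *For all $n,d\ge1$ and $\varepsilon\in(0,1)$, Algorithm 2 solves (2) with accuracy $\varepsilon$ in $O(dL\log L)$ rounds. The number of bits it writes on the board is*
$$
O\big(ndL(\log^2L+\log 2nd)+d^2L\log L\,\log 2d\big)=O\big((n+d)\,dL\log^2(ndL)\big).
$$

For convex firms under the assumptions of Section 1.1, Lemma 1 adds a primal guarantee to Theorems 1 and 2, after enlarging $c_1$. With the same order of communication, the firms obtain outputs of total cost at most $f^*+\varepsilon$ and total shortage at most $2\varepsilon$.

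## 5. Lower bound on the communication cost

We now allow arbitrary protocols, which need not use prices at all. As in [11], the hard instances force the participants to compute an approximate sum.

Let $n\ge2$ and put
$$
N=\lfloor n/2\rfloor,\qquad a=\min\big\{N,\sqrt{2N\ln(40d)}\big\},\qquad C=\tfrac{N+a}2\,\mathbf 1 .
$$
For $k\le N$, let $X_k=\{\xi_k\}$ and $f_k=0$, where the $\xi_k$ are independent and uniform on $[0,1]^d$. Every other firm has $X_k=[0,1]^d$ and cost $(n-N)\|x\|_2^2/(2a)$. With $S=\sum_{k\le N}\xi_k$, the dual function on $Q$ is
$$
\varphi(p)=\tfrac a2\|p\|_2^2+\langle S-C,p\rangle .
$$

The unconstrained minimizer $(C-S)/a$ of this quadratic lies in $Q$ with probability at least $19/20$. This is immediate if $a=N$, and follows from Hoeffding's inequality otherwise. When it lies in $Q$, an $\varepsilon$-solution $\hat p$ satisfies
$$
\|S-(C-a\hat p)\|_2^2\le2a\varepsilon . \tag{10}
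$$

Take a protocol that solves (2) with at most $H$ bits. By averaging, we can fix its coins so that (10) holds with probability $\gamma\ge2/3-1/20>1/2$. Let $\Pi$ be its transcript, and let $h$ denote differential entropy in bits.

The inputs that produce a given transcript form a product set. Thus the $\xi_k$ are independent conditionally on $\Pi$, and
$$
\sum_kh(\xi_k\mid\Pi)=-I(\xi_1,\dots,\xi_N;\Pi)\ge-H .
$$
The entropy power inequality [18] states that $2^{2h(\sum U_k)/d}\ge\sum_k2^{2h(U_k)/d}$ for independent vectors $U_k$ with densities in $\mathbb R^d$. Apply it conditionally on each transcript, and then use the inequality of arithmetic and geometric means. Averaging over transcripts gives
$$
h(S\mid\Pi)\ge\frac d2\log_2N-\frac HN . \tag{11}
$$

For an upper bound, condition also on whether (10) holds, which costs at most one bit. When (10) fails, the conditional second moment of $S-(N/2)\mathbf 1$ is at most $Nd/(12(1-\gamma))$. A Gaussian maximizes entropy for a given second moment, so
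$$
h(S\mid\Pi)\le1+\frac{\gamma d}2\log_2\frac{4\pi e\,a\varepsilon}{d}+\frac{(1-\gamma)d}2\log_2\frac{2\pi eN}{12(1-\gamma)} . \tag{12}
$$

We have $x\log_2(2\pi e/(12x))\le1$ for $0\le x\le1$. Whenever $dN\ge4\pi e\,a\varepsilon$, inequalities (11) and (12) therefore imply
$$
H\ge Nd\Big(\frac14\log_2\frac{dN}{4\pi e\,a\varepsilon}-\frac32\Big).
$$
Finally, $dN/a=\Omega(\sqrt{nd})$. For $\varepsilon$ below an absolute constant, the condition above holds and the right-hand side is $\Omega(ndL)$. This gives our last result.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For $n\ge2$, $d\ge1$ and $\varepsilon\le\varepsilon_0$, every randomized blackboard protocol that solves (2) with accuracy $\varepsilon$ has cost $\Omega(ndL)$ bits, even when all firms are convex.*

For such $n$ and $\varepsilon$, the communication complexity of (2) is thus $\Theta(ndL)$ when $n\ge(c_1dL)^{10}$. For every $n\ge d$ it lies within a factor $O(\log^2(ndL))$ of $ndL$.
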